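# The Exact Phase: Tight Window–Summary Bounds for Hybrid-Attention Denoising of Markov Images

Claude

*Autonomous unpublished manuscript*

## Abstract

LoSpAttn accelerates diffusion transformers by giving each head low-rank attention early in denoising, exact attention in the middle, and windowed attention at the end. We ask how far the middle phase can be reduced. At fixed precision, a network without exact heads gives each token only a window of some radius $b$ and a shared summary of some $R$ bits. We determine the worst-case $R$ needed to approximate the Bayes denoiser of an $N$-token planar Markov image with $k\ge2$ hidden bits per edge, up to constants that depend on the error tolerance. For $2\le b\lesssim\sqrt N$ and signal-to-noise ratio $s\gtrsim1/N$, the answer is $\Theta(N\min\{s,k/b\})$ below a constant multiple of
$$s_\star=\min\{1,\ k^2/(\ln b)^{3/2}\},$$
and zero above a larger multiple. The lower bound comes from a code that is decodable globally but hidden from almost every window, and it holds for all weights and depths. For example, one denoising step on a two-bit Markov image can force every fixed-precision combination of exact, Nyström and raster-window heads to spend $\Omega(N^{7/4})$ attention operations. The matching upper bounds are information-theoretic and do not give efficient networks.

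## 1. Introduction

Diffusion transformers apply self-attention to $N$ tokens at every denoising step, at a cost quadratic in $N$. Cheaper replacements usually restrict attention to a window [2], compress it to low rank, or add the two [3]. LoSpAttn [1] chooses among these structures separately for each head and step. Its schedule has three phases: a Nyström approximation at high noise, exact softmax in between, and a local window at low noise. Calibration finds the switching steps, and the error bound in [1] covers a single Nyström head. It is therefore unclear whether better landmarks, better calibration or retraining could remove the exact phase.

Rank bounds [4] and hardness results [5] for attention concern a single attention computation. They leave open that other weights solve the same denoising problem cheaply. Work on local denoisers addresses that problem directly, but without a low-rank branch. Hu et al. [6] show that local denoising is possible when conditional mutual information decays exponentially, and they observe an intermediate period in which it fails. Kang et al. [7] prove exponential locality for well-conditioned Gaussian Markov priors. In a related estimation model, El Alaoui and Montanari [8] prove that local estimators are asymptotically optimal on amenable graphs for almost every level of side information. The exact phase concerns the exceptional levels that such a statement omits.

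The relevant mechanism is known from disordered spin systems. Random fields round phase transitions in the plane [9], with a rate that is an inverse power of $\ln\ln b$ for general systems [10]. For the random field Ising model, Ding and Wirth [11] obtain the sharp scale $(\ln b)^{3/4}$, using the monotonicity of that model. The same exponent occurs in the grid matching theorem of Leighton and Shor [12].

We bring this mechanism to hybrid attention and determine both switching points of its worst-case schedule. Our main contributions are as follows:

- We construct Markov images on which windows and low-rank summaries fail even when used together (Theorem 1). The Bayes error per token is close to $0$, while the hybrid error is close to $1$, the error of predicting zero.
- We show that the summary size, the noise threshold and, for $s\ge k/b$, the length of the hard interval are optimal up to constants (Theorem 2). The threshold holds for all planar Markov images, including those with hard constraints and no monotonicity.
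- We deduce an unconditional $\Omega(N^{7/4})$ worst-case attention cost for fixed-precision networks built from the three branches of LoSpAttn (Corollary 1).

## 2. Proposed Model and Construction

Section 2.1 describes the information available to a network without exact heads. Section 2.2 constructs the hard images, and Section 2.3 shows that they are extremal. Throughout, $\epsilon\in(0,1)$ is a fixed tolerance, and $c,C>0$ depend only on $\epsilon$.

### 2.1 Window–Summary Denoisers

Place $N=n^2$ tokens on the grid $\Lambda=[n]^2$. A *$k$-bit Markov image* is a finitely supported law of $X\in[-1,1]^\Lambda$ that admits hidden edge labels $U_e\in\{0,1\}^k$ with
$$\mathbb P(X,U)\propto\prod_{i\in\Lambda}\psi_i\big(X_i,(U_e)_{e\ni i}\big),\qquad\psi_i\ge0.$$
This includes every nearest-neighbour hidden Markov field with $2^k$ states per token. Let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$. Edges leaving $\Lambda$ carry constant labels. Given $U_{\partial A}$, the variables inside and outside $A$ are independent.

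At signal-to-noise ratio (SNR) $s$, the denoiser observes $Y=\sqrt s\,X+Z$, where $Z$ is standard Gaussian. Sampling runs from small $s$ to large $s$. A *$(b,R)$-denoiser* has the form
$$\widehat X_i=f_i\big(Y_{B(i,b)},W\big),$$
where $B(i,b)$ is the square of radius $b$ around $i$, and the summary $W$ is a function of $Y$ with at most $2^R$ values. All functions are arbitrary and may depend on the image law and on $s$. Define
$$\mathcal E_{b,R}(s)=\inf_{\widehat X}\frac1N\,\mathbb E\big\|\widehat X-\mathbb E[X\mid Y]\big\|^2 .$$
This is the excess mean squared error per token over the Bayes denoiser.

**Relation to LoSpAttn.** Consider a network in which every operation other than self-attention acts on each token separately. In Algorithm 1 of [1], a Nyström head with head dimensions $d,d_v$ computes its output at token $i$ from the query of $i$ and two shared arrays:

- the $2m\times d$ landmark matrix;
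- the $2m\times(d_v+1)$ matrix $\tilde{\mathbf B}_{\rm inv}\tilde{\mathbf C}\mathbf V_{\rm aug}$.

Store these arrays with $\beta$ bits per entry, and let $W$ collect them over all layers. By induction on the layers, a network of Nyström and window heads is a $(b,R)$-denoiser with
$$R=\sum_{\text{Nyström heads}}2\beta m(d+d_v+1),\tag{1}$$
where $b$ is the sum over layers of the largest window radius. If the windows run along the raster order with radii summing to $w$, each token instead sees at most the rows within distance $\lceil w/n\rceil$ of its own.

### 2.2 A Code Hidden from Windows

The hard image is a random codeword whose parity checks almost exactly cancel the uncertainty left by the noise. It combines random binning [13] with a terminated, spatially coupled layout [14]. We identify signs with bits.

**Algorithm 1: Hard Markov Image**

*Input:* integers $a,u,M$, an entropy $h\in(0,1)$, and an even integer $r$.

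1. Group tokens into $a\times a$ *cells*, cells into $u\times u$ *patches*, and patches into $M\times M$ *blocks*. Tile $\Lambda$ with as many aligned blocks as fit, and set $X=0$ elsewhere.
2. Let all tokens of a cell share one sign, so that a patch has $v=u^2$ signs.
3. Give each patch $p$ in column $x$ of its block the quota $\nu_p=\lfloor xhv\rfloor-\lfloor(x-1)hv\rfloor$.
4. For each pair of adjacent patches in a block, draw $r$ parity checks on their $2v$ signs.
5. For each patch $p$ with $\deg p$ neighbours in its block, draw $\nu_p-r\deg(p)/2$ checks on its own signs. Draw $r/2$ more if $p$ is in the bottom row of the block.
6. Use independent uniform bits as coefficients. Take the right-hand sides from a uniformly random assignment of signs.
7. Return the uniform law on the solutions.

When a whole block is observed, every set of patches touches more checks than it needs, by a margin proportional to its perimeter. When the bottom row is hidden, every set contains too few checks, by a similar margin. Noise perturbs these margins by at most about $u(\ln M)^{3/4}$ per unit of perimeter, which determines $s_\star$.

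**Theorem 1 (Lower Bound).** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that*
$$k\ge2,\qquad2\le b\le cn,\qquad\frac1{cN}\le s\le c\,s_\star,$$
*and put $\Delta=c\min\{s,k/b\}$. Then some $k$-bit Markov image satisfies*
$$\mathcal E_{b,R}(s')>\epsilon\qquad\text{for all }R\le c\Delta N\text{ and all }s'\in[s,s+\Delta].$$
*This remains true if each token sees every row within distance $b$ of its own.*

The proof is in Appendix A.

### 2.3 Matching Upper Bounds

**Theorem 2 (Upper Bounds).** *For every $\epsilon\in(0,1)$ there is $C$ such that the following hold for every $k$-bit Markov image with $k\ge1$, every $b\ge2$ and every $s>0$.*

- *(a) If $R\ge C(sN+1)$, then $\mathcal E_{0,R}(s)\le\epsilon$.*
- *(b) If $R\ge CkN/b$, then $\mathcal E_{b,R}(s)\le\epsilon$.*
- *(c) If $s\ge Cs_\star$, then $\mathcal E_{b,0}(s)\le\epsilon$.*
- *(d) $\int_0^\infty\mathcal E_{b,0}(s)\,ds\le6k/b$.*

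The proof is in Appendix B. Parts (a) and (b) use standard coding arguments, and (d) is the boundary-information argument of [8] applied to Gaussian noise. Part (c) adapts the multiscale polygons of [11]. In place of the monotonicity of the Ising model, it uses the fact that extra information cannot increase estimation error.

## 3. Consequences for Hybrid Attention

**Worst-Case Summary Size.** Let $R^\star$ be the least $R$ that achieves tolerance $\epsilon$ for every $k$-bit Markov image. For $k\ge2$, $2\le b\le cn$ and $s\ge1/(cN)$, the theorems give the following table.

| SNR | $R^\star$ | Attained by |
|---|---|---|
| $s\le\min\{k/b,\ cs_\star\}$ | $\Theta(sN)$ | summary alone |
| $k/b\le s\le cs_\star$ | $\Theta(kN/b)$ | summary and window |
| $s\ge Cs_\star$ | $0$ | window alone |

**The Three Phases.** Fix a budget $2C\le R\le c^2kN/b$. A summary alone suffices until $s$ is of order $R/N$, and windows alone suffice once $s$ is of order $s_\star$. At each SNR in between, up to constants at the two ends, some image defeats both together. The order of phases in LoSpAttn is thus the worst-case order, and combining the two branches moves the switching points by at most constant factors. For fixed $k$, the noise level $s^{-1/2}$ at which windows become safe grows only like $(\ln b)^{3/4}$.

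**Length of the Exact Phase.** The hard image depends on $s$. By Theorem 2(d), windows fail for any one image on a set of SNRs of measure $O(k/b)$, and Theorem 1 attains this order. LoSpAttn starts its sparse phase only after the last step at which windows fail. A short hard interval near $s_\star$ can therefore delay that phase, although windows are accurate at most earlier SNRs.

**Attention Cost.** Charge $N^2$ operations for an exact head, $Nw$ for a raster window of radius $w$, and $Nm(d+d_v)$ for a Nyström head. These are lower bounds, up to constants, for direct evaluation.

**Corollary 1 (Cost of One Step).** *Fix $\epsilon$ and the precision $\beta$. For every large $N=n^2$, there are a two-bit Markov image and an SNR $s=\Theta((\ln N)^{-3/2})$ with the following property. Every network with these three kinds of head, tokenwise other operations, and excess error at most $\epsilon$ has attention cost $\Omega(N^{7/4})$.*

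*Proof.* Apply Theorem 1 with $k=2$, $b=\lceil N^{1/4}\rceil$ and $s=cs_\star$. The claim is immediate if some head is exact, or if the window radii sum to more than $N^{3/4}$. Otherwise each token sees only the summary and the rows within distance $b$. Hence $R=\Omega(N^{3/4})$, and by (1) the Nyström heads cost $\Omega(NR/\beta)$. ∎

## 4. Conclusion

For planar Markov images, the exact phase cannot be removed in the worst case unless the summary is large. Before the threshold $s_\star$, the required size is $\Theta(N\min\{s,k/b\})$ bits, regardless of landmarks, calibration or training.

The results have three limitations. The hard images are codes, and we measure one denoising step rather than final sample quality. The upper bounds allow arbitrary computation. Finally, the radius $N/8$ used in [1] reaches the whole image after several layers, so our bounds constrain attempts to shrink that radius rather than the published configuration. Finding the corresponding threshold for video grids is a natural next step.

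## Appendix

Write $\operatorname{mmse}(X_T\mid O)=\mathbb E\|X_T-\mathbb E[X_T\mid O]\|^2$. Information is in nats unless stated otherwise. For fresh Gaussian noise $Z'$, the I-MMSE identity [15] states that
$$I(X_T;\sqrt\delta X_T+Z'\mid O)=\frac12\int_0^\delta\operatorname{mmse}(X_T\mid O,\sqrt x\,X_T+Z')\,dx.\tag{2}$$
The integrand is nonincreasing in $x$.

## A. Proof of Theorem 1

### A.1 Two Tools

**Lemma 1.** *Let $W$ be finitely valued, and let $Y'=\sqrt\delta X_T+Z'$ with $Z'$ independent of $(X,O,W)$. Then*
$$\operatorname{mmse}(X_T\mid O,W)\ge\frac2\delta\big(I(X_T;Y'\mid O)-H(W)\big)\ge\operatorname{mmse}(X_T\mid O,Y')-\frac{2H(W)}\delta.$$

*Proof.* The chain rule gives $I(X_T;Y'\mid O)\le H(W)+I(X_T;Y'\mid O,W)$. Apply (2) to both mutual informations, and bound each integrand by its value at an endpoint. ∎

**Lemma 2.** *Let $M\ge3$. For $p\in[M]^2$, let $\eta_p$ be centred, smooth, $\kappa$-Lipschitz functions of independent standard Gaussian vectors. Put*
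$$\Xi=\max_{A\ne\emptyset}\frac{|\sum_{p\in A}\eta_p|}{|\partial A|}.$$
*Then $\mathbb E\Xi\le C_0\kappa(\ln M)^{3/4}$ for an absolute constant $C_0$, and $\mathbb P(\Xi>\mathbb E\Xi+x)\le e^{-x^2/2\kappa^2}$ for $x>0$.*

*Proof.* For independent standard Gaussians $\eta_p$ and connected $A$, the bound on the mean is [11, Proposition 2.2 and (11)], where it is credited to Leighton–Shor and Talagrand. The ratio for a general set is at most the largest ratio of its components.

The Maurey–Pisier inequality [16] states that
$$\mathbb E\Psi\big(F(Z)-\mathbb EF(Z)\big)\le\mathbb E\Psi\big(\tfrac\pi2\nabla F(Z)Z'\big)$$
for convex $\Psi$, smooth vector-valued $F$, and an independent copy $Z'$ of $Z$. Take $\Psi$ to be the norm defining $\Xi$. Given $Z$, the coordinates of $\nabla F(Z)Z'$ are independent centred Gaussians with variance at most $\kappa^2$. The contraction principle then gives the bound on the mean.

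Since $\sqrt{|A|}\le|\partial A|/4$, the function $\Xi$ is $\kappa$-Lipschitz. Gaussian concentration gives the tail bound. ∎

### A.2 Parameters

Put $\rho=(1-\epsilon)/17$ and $K=\lceil1/\rho\rceil$. We first choose $C_1$ large in terms of $\rho$, and then $c\le\rho/2$ small. With $u_0=\lceil C_1(\ln K)^{3/4}\rceil$, set
$$a=\Big\lceil\sqrt{\rho/s}\Big\rceil,\qquad u=\min\Big\{\Big\lfloor\frac{ka}6\Big\rfloor,\ \max\Big\{u_0,\Big\lceil\frac ba\Big\rceil\Big\}\Big\},\qquad M=K\Big\lceil\frac b{au}\Big\rceil.$$
A cell is observed at effective SNR $\gamma=sa^2\in[\rho,4\rho]$. A block has side $\ell=auM$. We claim that
$$3u\le a(k-1),\qquad u\ge C_1(\ln M)^{3/4},\qquad Kb\le\ell\le\rho n,\qquad\frac1{a^2M}\ge\frac{\min\{s,k/b\}}{24K}.\tag{3}$$

The first bound follows from $k\ge2$. The third follows from $\ell\le K(2b+a+au_0)$, $b\le cn$ and $a\le2\sqrt c\,n$.

For the other two, note that $ka\ge\sqrt{\rho/c}\,(\ln b)^{3/4}$. For small $c$ this gives $\lfloor ka/6\rfloor\ge C_1(\ln2Kb)^{3/4}$, and hence $u\ge u_0$. If $au\ge b$, then $M=K$ and both bounds hold. Otherwise $u=\lfloor ka/6\rfloor\ge ka/12$ and $M\le2Kb/(au)\le2Kb$, and both hold again.

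Let $h(x)$ be the conditional entropy, in bits, of a uniform sign observed at SNR $x$. By (2), $-1\le h'(x)\le0$. Put
$$h=h(\gamma),\qquad h_0=\min\{h(4\rho),1-h(\rho)\},\qquad r=2\lfloor h_0v/8\rfloor,\qquad\gamma'=\frac r{16vM}.$$
Then $h_0\le h\le1-h_0$ and $\gamma'\le\rho$. For large $C_1$, we have $r\ge64$ and $h_0v/8\le r\le h_0v/4$. Step 5 of Algorithm 1 therefore draws between $0$ and $v$ checks per patch.

### A.3 The Code Is a Markov Image

**Lemma 3.** *Every output of Algorithm 1 with these parameters is a $k$-bit Markov image.*

*Proof.* One bit of each edge label enforces that signs are constant on cells. The other bits form $k-1$ *tracks* along every row and column of tokens. By (3), a row or column of cells has at least $3u$ tracks, and a patch has at least $3v$ in each direction.

Give each cell one horizontal and one vertical track that pass through it and span its patch. Constrain both to copy its sign.

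Give each check on one patch, or on two horizontally adjacent patches, a horizontal track spanning those patches. This track crosses the vertical copy of every sign in the check. It carries a running parity that starts at zero, adds each selected sign at its crossing, and ends at the prescribed value. Checks on vertically adjacent patches use vertical tracks in the same way.

Use the same positions for copy tracks in all patches. Reserve two further groups of $r$ positions in each direction, used alternately by consecutive pairs of patches. A patch then needs at most $2v+2r\le3v$ tracks in each direction. Set unused bits to zero.

Each constraint involves one token and its incident labels, and the signs determine all labels. Taking $\psi_i$ to be the indicator of the constraints at $i$ gives the uniform law on the solutions. ∎

### A.4 Globally Decodable, Locally Hidden

Consider one block. Let $\xi$ be its independent uniform signs, $\mathbf F$ its random check matrix, and $\Sigma=\mathbf F\xi$. Let $O_1$ observe all cells at SNR $\gamma$. Let $O_2$ observe the cells outside the bottom row of patches at SNR $\gamma+\gamma'$.

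**Lemma 4.** *In bits, $H(\xi\mid O_1,\mathbf F,\Sigma)\le\rho$ and $I(\Sigma;O_2\mid\mathbf F)\le\rho$.*

*Proof.* For a set $A$ of patches, let $\operatorname{cut}(A)$ count the edges from $A$ to other patches of the block. Let $\operatorname{bot}(A)$ count the patches of $A$ in the bottom row. Then
$$|\partial A|\le4\big(\operatorname{cut}(A)+\operatorname{bot}(A)\big).\tag{4}$$
Indeed, each column meeting $A$ contributes a cut edge or a bottom patch, which bounds the number of patches of $A$ on the top side. If $A$ contains no full row, each row meeting $A$ contributes a cut edge, which bounds the number on the left side and the number on the right side. If $A$ contains a full row, all $M$ columns meet $A$, and the same bounds hold.

Let $\nu^+(A)$ count the checks assigned to at least one patch of $A$, and let $\nu^-(A)$ count those assigned only to patches of $A$. Steps 4 and 5 give
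$$\nu^\pm(A)=\sum_{p\in A}\nu_p\pm\frac r2\operatorname{cut}(A)+\frac r2\operatorname{bot}(A),\qquad\Big|\sum_{p\in A}\nu_p-hv|A|\Big|\le|\partial A|.\tag{5}$$
The last bound holds because the quotas telescope along each horizontal run of $A$.

For $O\in\{O_1,O_2\}$, the posterior of $\xi$ given $O$ is a product measure. Put $\iota(A)=-\log_2\mathbb P(\xi_A\mid O)$. An assignment that differs from $\xi$ on exactly the patches of $A$ has the same check values with probability $2^{-\nu^+(A)}$ over $\mathbf F$. The total posterior mass of such assignments is at most $2^{-\iota(A^c)}$. Jensen's inequality over $\mathbf F$ gives
$$-H(\Sigma\mid O,\mathbf F)\le\mathbb E\log_2\sum_A2^{-\iota(A^c)-\nu^+(A)}.$$
For $O_1$, add $H(\xi\mid O_1)$ to both sides. For $O_2$, add the total number of checks, which is at least $H(\Sigma\mid\mathbf F)$, and replace $A$ by its complement. We obtain
$$H(\xi\mid O_1,\mathbf F,\Sigma)\le\mathbb E\log_2\sum_A2^{\iota(A)-\nu^+(A)},\qquad I(\Sigma;O_2\mid\mathbf F)\le\mathbb E\log_2\sum_A2^{\nu^-(A)-\iota(A)}.\tag{6}$$

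A cell observed at SNR $x\le1$ contributes $\log_2(1+e^{-2x-2\sqrt x\zeta})$ to $\iota$, with $\zeta$ standard Gaussian. This function of $\zeta$ is $3$-Lipschitz. An unobserved cell contributes $1$. Lemma 2 thus applies to $\eta_p=\iota(\{p\})-\mathbb E\iota(\{p\})$ with $\kappa=3u$.

Under $O_1$, we have $\mathbb E\iota(A)=hv|A|$. Under $O_2$, the bound $v\ge hv+r$ gives
$$\mathbb E\iota(A)\ge(h-\gamma')v|A|+r\operatorname{bot}(A).$$
Moreover, $|A|\le M|\partial A|/4$, so $\gamma'v|A|\le r|\partial A|/64$. By (4) and (5), each exponent in (6) is at most
$$\Big(\Xi+1+\frac r{64}-\frac r8\Big)|\partial A|\le\Big(\Xi-\frac r{32}\Big)|\partial A|-\frac r{16}|\partial A|.$$
A set is determined by its boundary, which is a subset of at most $4M^2$ edges. Both quantities in (6) are therefore at most
$$4M^2\Big[\mathbb E\big(\Xi-\tfrac r{32}\big)_++\log_2\big(1+2^{-r/16}\big)\Big].\tag{7}$$

By (3) and Lemma 2, $\mathbb E\Xi\le3C_0v/C_1\le r/64$ for large $C_1$. The tail bound then makes (7) at most $O(M^2u\,e^{-c_1v})$, where $c_1>0$ depends only on $h_0$. Since $v\ge C_1^2\ln M$, this is at most $\rho$ for large $C_1$. ∎

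### A.5 The Summary Does Not Help

Let $\mathcal C$ collect the pairs $(\mathbf F,\Sigma)$ of all blocks. Given $\mathcal C$, the image has the law returned by Algorithm 1. Without this conditioning, the cells are independent uniform signs. Put $\delta=\gamma'/(2a^2)$. By (3), $\delta\ge\Delta$ for small $c$. Also $\delta\ell^2=rM/32\ge1$.

Let $V$ be the set of tokens outside all bottom rows of patches. Let $T$ be the union of the cells at vertical distance more than $b$ from all such rows. Every token of $T$ sees only $Y_V$ and the summary, even if its window contains whole rows. Each block loses at most $\ell/M+2b+2a\le5\rho\ell$ rows, and the blocks cover at least $(1-2\rho)N$ tokens. Hence $|T|\ge(1-7\rho)N$.

Write $Y^x$ for the observation at SNR $x$, and let $Y'=\sqrt\delta X_T+Z'$. For each fixed value of $\mathcal C$, define
$$G(\mathcal C)=\frac2\delta\,I\big(X_T;Y'\mid Y_V^{s+\delta}\big).$$
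By (2), this mutual information does not decrease when $s+\delta$ is replaced by a smaller SNR. Lemma 1 therefore shows that every $(b,R)$-denoiser at any $s'\in[s,s+\delta]$ satisfies
$$\mathbb E\big[\|\widehat X-X\|^2\mid\mathcal C\big]\ge G(\mathcal C)-2R/\delta.\tag{8}$$

Now average over $\mathcal C$. The chain rule gives
$$\frac\delta2\,\mathbb EG=I\big(X_T;Y'\mid Y_V^{s+\delta}\big)-I\big(\mathcal C;Y'\mid Y_V^{s+\delta}\big).$$
A uniform sign at SNR $x$ has minimum mean squared error at least $1-x$. Since $(s+2\delta)a^2=\gamma+\gamma'\le5\rho$, identity (2) bounds the first term below by $\frac\delta2(1-5\rho)|T|$. By data processing and Lemma 4, the second term is at most
$$I\big(\mathcal C;Y_V^{s+2\delta}\big)\le\rho N/\ell^2.$$
Hence $\mathbb EG\ge(1-14\rho)N$.

The variance of a sign is at most its entropy in bits. Lemma 4 thus gives $\operatorname{mmse}(X\mid Y^s,\mathcal C)\le\rho N$. Consequently, for some value of $\mathcal C$, the quantity $G(\mathcal C)$ exceeds the Bayes error at SNR $s$ by at least $(1-15\rho)N$. Fix this value.

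The Bayes error is nonincreasing in the SNR, and $R\le c\Delta N$ implies $2R/\delta\le\rho N$. By (8),
$$\mathcal E_{b,R}(s')\ge1-16\rho>\epsilon\qquad\text{for all }s'\in[s,s+\Delta].\qquad\blacksquare$$

## B. Proof of Theorem 2

### B.1 Parts (a), (b) and (d)

**Part (a).** The strong functional representation lemma [17] gives a variable $S$ independent of $Y$, and a function $\phi$, such that $(\phi(Y,S),Y)$ has the law of $(X,Y)$ and
$$H(\phi(Y,S)\mid S)\le I+\log_2(I+1)+4.$$
Here entropy is in bits, and $I=I(X;Y)\le sN/(2\ln2)$.

Take $t=\lceil2/\epsilon\rceil$ independent copies of $S$, and encode the resulting posterior samples with prefix codes. Their average is within $1/t$ of $\mathbb E[X\mid Y]$ in mean square per token. The expected total length is $O(t(sN+1))$. By Markov's inequality, for large $C$ it fits in the summary except with probability $\epsilon/2$. In that exceptional case, output zero. The excess error is at most $\epsilon$, and some fixed value of the shared randomness does at least as well.

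**Part (b).** Partition $\Lambda$ into rectangles of side at most $b$, cutting at most $2N/b$ edges. Let the summary consist of $t=\lceil1/\epsilon\rceil$ independent posterior samples of all labels on the cut edges. A token $i$ in rectangle $B$ averages $\mathbb E[X_i\mid Y_B,U_{\partial B}]$ over these samples. By the Markov property, each term has conditional mean $\mathbb E[X_i\mid Y]$ given $Y$, and its variance is at most $1$. The excess error is at most $1/t$. Again fix the randomness.

**Part (d).** For the same partition, $\operatorname{mmse}(X_B\mid Y)\ge\operatorname{mmse}(X_B\mid Y_B,U_{\partial B})$. By (2),
$$\int_0^\infty\big[\operatorname{mmse}(X_B\mid Y_B)-\operatorname{mmse}(X_B\mid Y_B,U_{\partial B})\big]\,ds=2I(X_B;U_{\partial B}).$$
Each cut edge belongs to two boundaries. The sum over $B$ is therefore at most $8kN\ln2/b\le6kN/b$.

### B.2 Part (c)

If $s\ge1/\epsilon$, the estimate $Y_i/\sqrt s$ suffices. Taking $C$ large, we may therefore assume that $s\ge Ck^2/(\ln b)^{3/2}$ and that $b$ is large in terms of $\epsilon$. Suppose for contradiction that $\mathcal E_{b,0}(s)>\epsilon$. We will find regions about whose boundary labels the observations carry more information than the labels can hold.

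Let $J=\lfloor\log_{4096}(b/2)\rfloor$, $\ell=16^{3J}$ and $\Omega=[\ell]\times[2\ell]$. Every token of $\Omega$ has all of $\Omega$ in its window. Tile the plane with independent copies of the image, keeping those that meet $\Omega$. We first fix the offset of this tiling and average over it at the end. Put
$$e_i=\operatorname{mmse}(X_i\mid Y_{B(i,b)})-\operatorname{mmse}(X_i\mid Y).$$
For each $i\in\Omega$, the average of $e_i$ over the offset is $\mathcal E_{b,0}(s)$.

**Regions and cores.** At level $j=0,\dots,J-1$, divide $[0,\ell]$ into equal intervals of length $\ell_j=16^{-j}\ell$. List all these intervals as $I_1,\dots,I_L$, from coarse to fine, so that $L\le16^J$. Let $\phi_p(x)=\operatorname{dist}(x,\mathbb R\setminus I_p)$ and $\theta=J^{-1/2}$. For $\sigma\in\{\pm1\}^L$, define
$$f=\ell+\theta\sum_p\sigma_p\phi_p,\qquad A_\sigma=\{(x,y)\in\Omega:y\le f(x)\}.$$
Let $f_j$ be the same expression restricted to levels below $j$, so that $f_J=f$. Always $|f_j-\ell|\le8\ell/15$.

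The derivatives $\phi_p'$ are orthogonal Haar functions, so $\int f'^2=\theta^2J\ell=\ell$ and $\int|f'|\le\ell$. The top and bottom of $A_\sigma$ contribute $2\ell$ boundary edges, the sides at most $4\ell$, and the steps between columns at most $2\ell$. Thus $|\partial A_\sigma|\le8\ell$.

For $I_p$ at level $j$, let the *core* $T_p\subset\Omega$ consist of the lattice points with $x$ in the middle half of $I_p$ and $|y-f_j(x)|\le\theta\ell_j/8$. It depends only on $\sigma_1,\dots,\sigma_{p-1}$. On the middle half of $I_p$, for every $i>j$,
$$\sigma_p(f_i-f_j)\ge\theta\ell_j\big(\tfrac14-\tfrac1{30}\big)>\theta\ell_j\big(\tfrac18+\tfrac1{128}\big).$$
It follows that, for each $\sigma$:

- the cores are pairwise disjoint;
- $T_p\subset A_\sigma$ if $\sigma_p=1$;
- $T_p\cap A_\sigma=\emptyset$ if $\sigma_p=-1$.

Also $|T_p|\ge\theta\ell_j^2/16$. Hence
$$\sum_p\sqrt{|T_p|}\ge\frac{J^{3/4}\ell}4,\qquad\frac L{\sqrt{s|T_p|}}\le\lambda:=\frac{J^{1/4}16^{-J}}{\sqrt s}.\tag{9}$$

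**Tilting the noise.** Choose $t>0$ with $2e^{-t^2/4}=\epsilon/4$, and let $\chi$ clip a real number to $[-t,t]$. Define
$$g_p=\frac{\langle X_{T_p},Z_{T_p}\rangle}{\sqrt{|T_p|}},\qquad\omega_{\sigma,p}=\prod_{q>p}\Big(1+\frac{\sigma_q\chi(g_q)}t\Big)\in[0,2^L].$$
Let $\mathbb Q_{\sigma,p}$ have density $\omega_{\sigma,p}$ with respect to $\mathbb P$. It has three properties.

1. It is a probability measure under which $(X,U)$ keeps its law. For $p\ge1$, the vector $Z_{T_p}$ remains standard Gaussian and independent of all other variables. Both facts follow from disjointness of the cores and symmetry of the noise.
2. Given $U_{\partial A_\sigma}$, the inside and outside of $A_\sigma$ remain independent, because each core lies wholly on one side.
3. For fixed $\sigma_1,\dots,\sigma_p$, the density averages to $1$ over the remaining signs, as one sees by summing out the last sign first. Thus $\mathbb Q_{\sigma,p}$ is $\mathbb P$ conditioned on $W=(\sigma_{p+1},\dots,\sigma_L)$, for an auxiliary uniformly distributed variable $W$ with $H(W)\le L$.

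Writing $A=A_\sigma$, put
$$\Gamma_\sigma=\ln\frac{\mathbb P(U_{\partial A}\mid Y_A)}{\mathbb P(U_{\partial A})},\qquad\Phi_p=\operatorname{avg}_\sigma\mathbb E_{\mathbb Q_{\sigma,p}}\Gamma_\sigma.$$
Then $\Phi_L\ge0$, since it is an average of mutual informations. By property 1, $\Phi_0\le\max_\sigma H(U_{\partial A_\sigma})\le6k\ell$. Moreover,
$$\Phi_{p-1}-\Phi_p=\frac1t\operatorname{avg}_\sigma\,\sigma_p\,\mathbb E_{\mathbb Q_{\sigma,p}}\big[\chi(g_p)\Gamma_\sigma\big].\tag{10}$$
Terms with $\sigma_p=-1$ vanish, because $\Gamma_\sigma$ then does not involve $Z_{T_p}$.

**Gain from one core.** Fix $\sigma$ with $\sigma_p=1$, and abbreviate $\mathbb Q=\mathbb Q_{\sigma,p}$, $T=T_p$ and $g=g_p$. Define $\Gamma'$ like $\Gamma_\sigma$, using $\mathbb Q$ in place of $\mathbb P$. The difference $\Gamma'-\Gamma_\sigma$ is a conditional log-likelihood ratio. Under $\mathbb Q$, its mean is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)\le L\ln2$, and its negative part has mean at most $1/e$. Therefore
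$$\mathbb E_{\mathbb Q}|\Gamma'-\Gamma_\sigma|\le2L.\tag{11}$$

By property 1, differentiating the Gaussian likelihood on $T$ gives
$$\nabla_{Z_T}\Gamma'=\sqrt s\,\big(\mathbb E_{\mathbb Q}[X_T\mid Y_A,U_{\partial A}]-\mathbb E_{\mathbb Q}[X_T\mid Y_A]\big).$$
Gaussian integration by parts then yields $\mathbb E_{\mathbb Q}[g\Gamma']=\sqrt{s/|T|}\,D_\sigma$, where
$$D_\sigma=\operatorname{mmse}_{\mathbb Q}(X_T\mid Y_A)-\operatorname{mmse}_{\mathbb Q}(X_T\mid Y_A,U_{\partial A}).$$

Condition on all variables except $Z_T$. The Gaussian Poincaré inequality bounds the variance of $\Gamma'$ by $4s|T|$. The variable $g$ is centred Gaussian with variance at most $1$, so $g-\chi(g)$ has mean zero and second moment at most $e^{-t^2/2}$. Cauchy–Schwarz, (9) and (11) give
$$\mathbb E_{\mathbb Q}[\chi(g)\Gamma_\sigma]\ge\sqrt{s|T|}\Big(\frac{D_\sigma}{|T|}-2e^{-t^2/4}-2t\lambda\Big).\tag{12}$$

Next average over $\sigma_{p+1},\dots,\sigma_L$, which leaves $T$ fixed. The first term of $D_\sigma$ is at least $\operatorname{mmse}_{\mathbb Q}(X_T\mid Y_\Omega)$. By property 2, the second is at most $\operatorname{mmse}_{\mathbb Q}(X_T\mid Y)$. Property 3 now gives
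$$\operatorname{avg}D_\sigma\ge\operatorname{mmse}(X_T\mid Y_\Omega,W)-\operatorname{mmse}(X_T\mid Y).$$

We remove $W$ with Lemma 1. Observing $Y'$ in that lemma is equivalent to raising the SNR on $T$ from $s$ to $s+\delta$. This changes the joint law of the signal and the observation by at most $\delta\sqrt{|T|}/(4\sqrt s)$ in total variation. The squared loss of a posterior mean is at most $4|T|$. Hence, for every $\delta>0$,
$$\operatorname{mmse}(X_T\mid Y_\Omega,W)\ge\operatorname{mmse}(X_T\mid Y_\Omega)-\frac{\delta|T|^{3/2}}{\sqrt s}-\frac{2L}\delta.$$
Optimizing $\delta$ and using (9), we obtain
$$\operatorname{avg}D_\sigma\ge\sum_{i\in T}e_i-3|T|\sqrt\lambda.\tag{13}$$

**Summing the gains.** Since $s\ge(\ln b)^{-3/2}$ and $b$ is large, $3\sqrt\lambda+2t\lambda\le\epsilon/4$. Combine (10), (12) and (13), and average over the offset of the tiling. The cores do not depend on that offset, so each $e_i$ is replaced by $\mathcal E_{b,0}(s)>\epsilon$. Summing over $p$ and using (9) gives
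$$6k\ell\ \ge\ \frac1{2t}\cdot\frac\epsilon2\cdot\sqrt s\cdot\frac{J^{3/4}\ell}4.$$
Thus $s\le(96t/\epsilon)^2k^2J^{-3/2}$. Since $J\ge(\ln b)/10$ for large $b$, this contradicts $s\ge Ck^2/(\ln b)^{3/2}$ once $C$ is large. ∎
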